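\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Prob}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Separation in Task Replication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A job made of $n$ parallel tasks waits for its slowest task, and schedulers
shorten the wait by launching extra copies. A natural design is to find the best
replication schedule for one task and use it for all of them. Wang, Joshi and
Wornell gave a two-task example in which this separation is suboptimal. We
determine how suboptimal it can be in their model, where execution times are
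i.i.d.\ with finite support, copies run until their task is done, and the cost
puts weight $\lambda$ on expected completion time and $1-\lambda$ on expected
machine time per task. With unlimited machines, the worst ratio of the separate
cost to the optimal joint cost, over all distributions and weights, is
\[
  \kappa^*(\ln n-\ln\ln n)+O(1),\qquad
  \kappa^*=\max_{u>0}\frac{u}{(1+u)\ln(2+u)}\approx 0.4815 .
\]
For fixed $\lambda\in(0,1)$, retuning the weight of the single-task problem in
the best possible way lowers the worst ratio only to
$(\lambda+o(1))\ln n/\ln\ln n$. Without retuning, the worst ratio over bimodal
distributions is $(\frac{\lambda}{1+\lambda}+o(1))\ln n/\ln\ln n$, and over all
distributions it remains $\Theta(\log n)$ under any limit of $m\ge2$ machines
per task. The loss comes from solving the single-task problem too well. With
unlimited machines, some schedule within a factor $1+\eps$ of the single-task
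optimum has ratio at most $\kappa^*\ln(1/\eps)+25$ for all $n$ at once, and the
coefficient $\kappa^*$ cannot be lowered.
\end{abstract}

\section{Introduction}

A large computation in a data center is commonly split into tasks that run on
different machines. Execution times vary, and a delay that is rare for one task
is almost certain to occur somewhere in a large job~\cite{DB}. Replication is a
standard remedy. The scheduler starts further copies of an unfinished task and
keeps the first result, spending machine time to save completion time.

Wang, Joshi and Wornell~\cite{WJW} formulated the choice of starting times as an
optimization problem. Their structural theorems and their exact solution for two
machines concern a job with one task. For larger jobs they state one theorem:
applying the optimal single-task policy to each task is
suboptimal~\cite[Theorem~9]{WJW}. It rests on an example with two tasks, and it
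leaves open how much the single-task theory says about a large job. The loss
might be a few percent, or it might approach the trivial bound of a factor $n$.

We call the worst-case loss the \emph{price of separation}, and we find it up to
an additive constant. Our examples strengthen the theorem of~\cite{WJW} to an
unbounded gap, and our upper bounds show how far such a strengthening can go.

\subsection{Related prior work}

Later work on large jobs analyzes particular families of policies. Wang, Joshi
and Wornell~\cite{WJW2} compute the performance of single-fork policies by
extreme value theory. The completion time grows logarithmically in $n$ for
shifted exponential execution times and polynomially for Pareto ones.
Akta\c{s} and Soljanin~\cite{AS} treat delayed redundancy, coding and relaunching.
Badita, Parag and Aggarwal~\cite{BPA} allow several forks under shifted
exponential execution times. Joshi, Soljanin and Wornell~\cite{JSW} relate the
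benefit of replication to log-concavity or log-convexity of the tail. We know of
no earlier result on the size of the loss from separation beyond the example
in~\cite{WJW}.

The closest methods come from the study of restarts, in which a new attempt
replaces the old one. Luby, Sinclair and Zuckerman~\cite{LSZ} find the restart
strategy with the least mean and give a universal strategy based on doubling.
Alt et al.~\cite{Alt} design restarts with small tail probabilities.
Reuveni~\cite{Reuveni} shows that restarting at the optimal positive rate makes
the standard deviation equal to the mean, and explains this by the fact that
further restarts cannot help. Our upper bounds begin from the analogous fact that
an optimal schedule cannot be improved by adding a delayed copy of itself. Here,
however, old copies keep running and must be paid for, so there is no renewal
structure.

\subsection{Our contribution}

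Machines are unlimited unless stated otherwise, and $\lambda\in(0,1)$ is the
weight on completion time.
\begin{enumerate}
\item Every optimal single-task schedule has an exponentially decaying completion
  time. We find the best possible bound on the rate in terms of $\lambda$ and the
  schedule's two performance metrics (Theorem~\ref{thm:tail}).
\item The price of separation, maximized over $\lambda$, is
  $\kappa^*(\ln n-\ln\ln n)+O(1)$. We also determine it up to an additive
  constant for each fixed $\lambda\le\lambda^*\approx0.645$. For example, it is
  $\log_9(n/\ln n)+O(1)$ at $\lambda=1/2$ (Theorem~\ref{thm:main}). For every
  fixed $\lambda$ the order is $\log n$, also with any limit of $m\ge2$ machines
  per task (Theorem~\ref{thm:cap}).
\item Choosing other weights for the single-task problem, with knowledge of $n$
  and of the distribution, saves only a factor of order $\log\log n$ in the worst
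  case (Theorem~\ref{thm:tuned}). So does restricting attention to bimodal
  distributions (Theorem~\ref{thm:bimodal}). In both cases we find the leading
  constant for every fixed $\lambda$.
\item Giving up a factor $1+\eps$ on one task replaces $\ln n$ by $\ln(1/\eps)$,
  with the same optimal coefficient $\kappa^*$. One static schedule achieves this
  for every $n$ (Theorem~\ref{thm:slack}).
\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:model} sets up the model and Section~\ref{sec:example} works
through an example. The results for one task are stated in
Section~\ref{sec:single} and those for many tasks in Section~\ref{sec:multi}.
Their proofs occupy Sections~\ref{sec:pf-single} and~\ref{sec:pf-multi}.
Section~\ref{sec:end} lists what remains open.

\section{Model and notation}\label{sec:model}

\subsection{Notation}

We write $x^+=\max\{x,0\}$. For a job with $n\ge3$ tasks we put
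\[
  \ell=\ln n,\qquad L_n=\ln n-\ln\ln n ,
\]
and note that $L_n\ge\ell/2$. In statements about a fixed $\lambda$, asymptotic
notation may hide a dependence on $\lambda$. It never hides a dependence on the
execution time distribution.

\subsection{System model}

We use the model of~\cite{WJW}. Copy $j$ of task $i$ starts at time $t_{i,j}$ and
needs time $X_{i,j}$. The $X_{i,j}$ are independent copies of a random variable
$X$ with finite support, whose smallest value is $\alpha_1>0$ and whose largest
is $\alpha_{\max}$. Let $S(x)=\Prob{X>x}$ for all real $x$. Task $i$ finishes at
$T_i=\min_j(t_{i,j}+X_{i,j})$. All its copies are terminated then, and none is
terminated earlier.

A \emph{policy} chooses the starting times. It may be randomized, and it may be
dynamic, meaning that it reacts to the task completions seen so far. It starts
every task, and it launches finitely many copies in any bounded time interval.

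A \emph{schedule} is a starting time vector $\bt=[t_1,t_2,\dots]$ for one task,
with $0=t_1\le t_2\le\cdots$. For one task nothing is lost by considering only
schedules~\cite[Theorem~1]{WJW}. Entries at or after $\alpha_{\max}$ are never
used, and we require the number of earlier entries to be finite.

\subsection{Performance metrics}

The completion time and the machine time are, as in~\cite[Section~2.3]{WJW},
\[
  T=\max_i T_i,\qquad C=\frac1n\sum_{i=1}^n\sum_j (T_i-t_{i,j})^+ .
\]
The objective is $\lambda\E{T}+(1-\lambda)\E{C}$ with $0<\lambda<1$. Only ratios
will matter, so we divide by $1-\lambda$ and use the cost
\[
  J=w\,\E{T}+\E{C},\qquad w=\frac{\lambda}{1-\lambda}.
\]
For a schedule run on a single task, define
\[
  N(s)=\#\{j:t_j\le s\},\qquad
  G(s)=\Prob{T>s}=\prod_j S(s-t_j),\qquad
  A(s)=\E{(T-s)^+}=\int_s^\infty G .
\]
The function $A$ is nonincreasing and convex. We have $\E{T}=\int_0^\infty G$ and
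$\E{C}=\int_0^\infty NG$, so
\begin{equation}\label{eq:J}
  J=\int_0^\infty\bigl(w+N(s)\bigr)G(s)\,ds=(w+k)\tau,
  \qquad\text{where }\ \tau=\E{T},\quad k=\frac{\E{C}}{\E{T}}\ge1 .
\end{equation}

\subsection{Separate and joint policies}

Let $V_n$ be the infimum of $J$ over all policies for $n$ tasks, and let $V=V_1$.
Let $J_n(\bt)$ be the cost of running the schedule $\bt$ on each of $n$ tasks.
A schedule is \emph{$w$-optimal} if $J_1(\bt)=V$.

\begin{definition}[Price of separation]
$\rho_n(\lambda)$ is the supremum of $J_n(\bt)/V_n$ over all distributions of $X$
and all $w$-optimal schedules $\bt$.
\end{definition}

Ties play no role below, since in our examples every optimal schedule is bad.

\section{Motivating example}\label{sec:example}

Let $\lambda=1/2$, so that $w=1$. Suppose that a copy takes time $1$ with
probability $0.999$ and otherwise suffers a truncated geometric delay:
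\[
  S(x)=10^{-3}\cdot 3^{\,1-\lfloor x\rfloor}\quad(1\le x<20),\qquad S(20)=0 .
\]
For one task it is optimal never to replicate. Indeed, let $R(s)=\E{(X-s)^+}$,
which satisfies $R(s+1)<R(s)/3$ for $0\le s<20$. If the first extra copy starts
at $s$, then no extra copy finishes before $s+1$. The completion time and the
running time of the original copy each fall by at most $R(s+1)$ on average. The
first extra copy alone costs at least $R(s)-R(s+1)>2R(s+1)$.

Now compare this with launching two extra copies at time $1$. The values are
rounded.
\begin{center}
\begin{tabular}{c|c|cc|cc}
 & & \multicolumn{2}{c|}{$n=1$} & \multicolumn{2}{c}{$n=10^5$}\\
schedule & $\E{C}$ & $\E{T}$ & $J$ & $\E{T}$ & $J$\\ \hline
$[0]$     & 1.0015 & 1.0015 & 2.003 & 6.22 & 7.22\\
$[0,1,1]$ & 1.0030 & 1.0010 & 2.004 & 2.00 & 3.00
\end{tabular}
\end{center}
To save $0.05\%$ on one task, the optimal schedule triples the completion time of
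the job. The next section shows that, for a given split of the cost between the
two metrics, no optimal schedule has a more slowly decaying tail than this one.

\section{Single-task scheduling}\label{sec:single}

The proofs for this section are in Section~\ref{sec:pf-single}. We first record
that optimal schedules exist although the number of machines is unlimited.

\begin{lemma}\label{lem:exist}
A $w$-optimal schedule exists. Also, for all $B$ and $x$, the quantity $G(x)$
takes finitely many values over the schedules with $\E{C}\le B$.
\end{lemma}

\subsection{The tail of an optimal schedule}

Any schedule, used as a test, forces the tail of an optimal schedule to decay.

\begin{lemma}[Superposition]\label{lem:super}
Let $\bt$ be $w$-optimal, with functions $N$ and $A$. Let $\bt'$ be any schedule,
with completion time $T'$ and parameters $\tau',k'$ as in~\eqref{eq:J}. Then for
all $s\ge0$,
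\[
  A(s+\tau')\;\le\;\E{A(s+T')}\;\le\;\frac{k'}{w+N(s)+k'}\,A(s).
\]
\end{lemma}

Testing an optimal schedule against itself leads to the following bound.

\begin{theorem}\label{thm:tail}
Let $\bt$ be $w$-optimal, and put $\tau=\E{T}$ and $u=w\E{T}/\E{C}\in(0,w]$. Then
\begin{equation}\label{eq:tail}
  \E{(T-s\tau)^+}\le\frac{\tau}{s}\,(2+u)^{13-s}\qquad\text{for all }s>0 .
\end{equation}
If $n\ge3$ tasks each follow $\bt$, then
\begin{equation}\label{eq:maxbound}
  \E{\max_i T_i}\le\tau\left(\frac{L_n}{\ln(2+u)}+15\right).
\end{equation}
\end{theorem}

Nothing is assumed about the shape of the distribution or the size of
$\alpha_{\max}$. For each fixed $u$, the examples of Section~\ref{sec:pf-main}
attain~\eqref{eq:maxbound} up to the additive constant.

\subsection{When replication does not pay}

Our examples for general distributions have a rare, very fast outcome. A
scheduler can obtain that outcome at a price of about $K$ by launching many
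copies together. The next lemma compares no replication with every other
schedule for such a distribution.

\begin{lemma}\label{lem:cert}
Let $\eta,p,\theta\in(0,1)$, $\mu>0$ and $K=\eta/p$. Suppose that $X=\eta$ with
probability $p$ and $X\ge1$ otherwise, and that
\[
  S(x+1)\le\theta S(x)\ \ (x\ge0),\qquad \E{(X-x)^+}\le\mu S(x)\ \ (x\ge1).
\]
For a schedule, let $D=\E{C}-\E{T}$ be the expected machine time of its extra
copies.
\begin{enumerate}[(a)]
\item Every schedule satisfies $\E{C}\ge K\,\Prob{T<1}$.
\item Every schedule with $\Prob{T<1}\le1/2$ satisfies $\E{X}-\E{T}\le\gamma D$,
where
\[
  \gamma=2p+\max\left\{\frac{\mu}{K},\
  \frac{\eta+\theta/(1-\theta)}{1-\eta}\right\}.
\]
Consequently $J_1(\bt)-J_1([0])\ge\bigl(1-(w+1)\gamma\bigr)D$.
\end{enumerate}
\end{lemma}

\section{Multi-task scheduling}\label{sec:multi}

The proofs for this section are in Section~\ref{sec:pf-multi}. Every upper bound
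holds against all dynamic policies. In every lower bound, the better policy is
static and runs the same schedule on all tasks.

\subsection{General execution time distribution}

Define
\[
  \varphi(u)=\frac{u}{(1+u)\ln(2+u)},\qquad
  \kappa(\lambda)=\max_{0<u\le w}\varphi(u).
\]
The derivative $\varphi'(u)$ has the sign of $\ln(2+u)-u(1+u)/(2+u)$, which
decreases strictly from $\ln2$ to $-\infty$. Hence $\varphi$ increases up to a
point $u^*\approx1.81$ and decreases afterwards. Put
$\kappa^*=\varphi(u^*)\approx0.4815$ and $\lambda^*=u^*/(1+u^*)\approx0.645$.

\begin{theorem}[Price of separation]\label{thm:main}
For each fixed $\lambda\in(0,1)$ and all $n\ge3$,
\[
  \varphi(w)L_n-O(1)\;\le\;\rho_n(\lambda)\;\le\;\kappa(\lambda)L_n+15 .
\]
In particular $\sup_\lambda\rho_n(\lambda)=\kappa^*(\ln n-\ln\ln n)+O(1)$, and for
fixed $\lambda\le\lambda^*$,
\[
  \rho_n(\lambda)=\frac{\lambda}{\ln\frac{2-\lambda}{1-\lambda}}\,
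  (\ln n-\ln\ln n)+O(1).
\]
\end{theorem}

Several results of~\cite{WJW} fix the number $m$ of machines for a task. This does
not change the order of the loss.

\begin{theorem}\label{thm:cap}
Fix $\lambda\in(0,1)$, and restrict both schedules and policies to at most $m$
copies of each task. Then the price of separation is $\Theta(\log n)$, uniformly
in $m\ge2$.
\end{theorem}

\subsection{Retuning the weight}

Completion time matters more in a large job, so one might hope to repair
separation by solving the single-task problem with a larger weight. Call a policy
\emph{retuned} if each task $i$ follows a $w_i$-optimal schedule for some
$w_i>0$. The weights may depend on $i$, $n$, $\lambda$ and the distribution. The
cost of the job is still measured with $w$.

\begin{theorem}\label{thm:tuned}
Fix $\lambda\in(0,1)$. As $n\to\infty$,
\[
  \sup_X\ \inf_{\pi\text{ retuned}}\ \frac{J(\pi)}{V_n}
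  =(\lambda+o(1))\,\frac{\ln n}{\ln\ln n}.
\]
\end{theorem}

Thus a list of the optimal single-task schedules for all weights may contain
nothing that is within a constant factor of optimal for the job.

\subsection{Nearly optimal single-task schedules}

A small sacrifice on the single-task problem does remove the dependence on $n$.

\begin{theorem}\label{thm:slack}
Fix $\lambda\in(0,1)$.
\begin{enumerate}[(a)]
\item For every distribution and every $\eps\in(0,1]$ there is a schedule $\bt$
with $J_1(\bt)\le(1+\eps)V$ and
\[
  J_n(\bt)\le\bigl(\kappa(\lambda)\ln(1/\eps)+25\bigr)V_n
  \qquad\text{for all }n\ge1 .
\]
\item For every sufficiently small $\eps>0$ there are a distribution and an $n$
such that every schedule with $J_1(\bt)\le(1+\eps)V$ has
\[
  J_n(\bt)\ge
  \Bigl(\varphi(w)\bigl(\ln(1/\eps)-2\ln\ln(1/\eps)\bigr)-O(1)\Bigr)V_n .
\]
\end{enumerate}
\end{theorem}

The two leading coefficients agree for $\lambda\le\lambda^*$ and equal $\kappa^*$
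at $\lambda^*$.

\subsection{Bimodal execution time distribution}

In~\cite{WJW} stragglers are modeled by a distribution with two values. The loss
is unbounded even for this class.

\begin{theorem}\label{thm:bimodal}
Fix $\lambda\in(0,1)$. Restricted to distributions with two values, the price of
separation is
\[
  \left(\frac{\lambda}{1+\lambda}+o(1)\right)\frac{\ln n}{\ln\ln n}.
\]
\end{theorem}

\section{Proofs for single-task scheduling}\label{sec:pf-single}

\subsection{Proof of Lemma~\ref{lem:exist}}

Entries later than $\alpha_{\max}-\alpha_1$ can be deleted without changing $T$ or
increasing $C$, as observed in~\cite[Lemma~6]{WJW}. Let
$\beta=\Prob{X=\alpha_{\max}}$. If $\E{C}\le B$ and
$0\le s\le\alpha_{\max}-\alpha_1$, then
\[
  B\ \ge\ \frac{\alpha_1}{2}\,N(s)\,G\!\left(s+\frac{\alpha_1}{2}\right)
   \ \ge\ \frac{\alpha_1}{2}\,N(s)\,\beta^{N(s-\alpha_1/2)} ,
\]
because copies started after $s-\alpha_1/2$ cannot finish by $s+\alpha_1/2$.
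Since $N$ vanishes at negative times, induction in steps of $\alpha_1/2$ bounds
the number of remaining entries in terms of $B$ and the distribution. So $G(x)$
is a product of boundedly many values of $S$, which gives the second claim. The
first follows by taking $B=J_1([0])$, since $J_1$ is continuous on the compact set
of schedules with a given number of entries in $[0,\alpha_{\max}]$. \qed

\subsection{Proof of Lemma~\ref{lem:super}}

Add the starting times $s+t'_j$ to $\bt$. By~\eqref{eq:J}, the cost changes by
\[
  \int_0^\infty G(s+x)\Bigl[N'(x)G'(x)-\bigl(w+N(s+x)\bigr)\bigl(1-G'(x)\bigr)\Bigr]dx ,
\]
where $N'$ and $G'$ are the functions belonging to $\bt'$. This change is
nonnegative. By Fubini's theorem,
$\int_0^\infty G(s+x)(1-G'(x))\,dx=\E{A(s+T')}$. Since $N(s+x)\ge N(s)$, we get
\[
  \bigl(w+N(s)\bigr)\,\E{A(s+T')}\le\int_0^\infty N'(x)\,G(s+x)\,G'(x)\,dx .
\]
Under the probability measure $G'(x)\,dx/\tau'$, the function $N'$ has mean $k'$.
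It is nondecreasing, while $G(s+\cdot)$ is nonincreasing. By Chebyshev's
inequality for oppositely ordered functions, the right side is at most
\[
  k'\int_0^\infty G(s+x)G'(x)\,dx=k'\bigl(A(s)-\E{A(s+T')}\bigr).
\]
Rearranging gives the second inequality of the lemma. The first is Jensen's
inequality. \qed

\subsection{Proof of Theorem~\ref{thm:tail}}

Rescale time so that $\tau=1$. Then $\int_0^\infty G=1$, $A(s)\le1$ and
$G(s)\le1/s$ for $s>0$. Put
\[
  \theta=\frac1{2+u}=\frac{k}{w+2k}<\frac12,\qquad r=\ln(2+u),\qquad
  f(s)=e^{rs}A(s).
\]

\emph{Step 1: the schedule soon has about $k$ machines.}
Replace the entries of $\bt$ later than $s$ by the entries $s+t_j$. The integrand
in~\eqref{eq:J} is unchanged before $s$, and at time $s+x$ it is at most
$(w+N(s)+N(x))G(s)G(x)$. Optimality therefore gives
$\int_s^\infty(w+N)G\le G(s)(w+N(s)+k)$. Hence
\[
  k=\int_0^\infty NG\le N(s)+G(s)\bigl(w+N(s)+k\bigr).
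\]
If $N(s)<k$, this implies $w+N(s)+k\ge(w+2k)(1-G(s))$. If $N(s)\ge k$, the same
inequality is trivial. Lemma~\ref{lem:super} with $\bt'=\bt$ now yields
\begin{equation}\label{eq:self}
  \bigl(1-G(s)\bigr)\,\E{A(s+T)}\le\theta A(s).
\end{equation}

\emph{Step 2: $f$ is almost nonincreasing.}
By~\eqref{eq:self} and Jensen's inequality, $f(s+1)\le f(s)/(1-G(s))$ for $s\ge3$.
For integers $j\ge3$ we have $G(j)\le1/3$, and $\sum_{j\ge3}G(j)\le1$. Since
$(1-y)^{-1}\le(27/8)^y$ on $[0,1/3]$, it follows that
$\prod_{j\ge3}(1-G(j))^{-1}\le4$. Also $f(s+y)\le f(s)/\theta$ for $0\le y\le1$.
Therefore
\begin{equation}\label{eq:mono}
  f(s)\le\frac4\theta\,f(x)\qquad\text{whenever }3\le x\le s .
\end{equation}

\emph{Step 3: $f$ has a bounded integral.}
We use the slack in Jensen's inequality, $g=\E{e^{-rT}}-\theta$. Since
$e^{-y}-1+y\ge(y-1)^+$ and $r>1/2$,
\begin{equation}\label{eq:gap}
  g=\theta\,\E{e^{-r(T-1)}-1+r(T-1)}\ \ge\ \theta r\,A(1+1/r)\ \ge\
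  \frac\theta2\,A(3).
\end{equation}
Let $I=\int_3^\infty f$, which is finite because $T$ is bounded. From
\eqref{eq:self} and $\E{A(s+T)}\le A(s)$ we have
\[
  \E{A(s+T)}\le\bigl(\theta+G(s)\bigr)A(s).
\]
Multiply by $e^{rs}$ and integrate over $s\ge3$. The left side becomes
\[
  \E{e^{-rT}\Bigl(I-\int_3^{3+T}f\Bigr)}\ \ge\ (\theta+g)I-f(3),
\]
since $\int_3^{3+T}f\le Te^{rT}f(3)$ and $\E{T}=1$. By~\eqref{eq:mono}, the right
side becomes at most $\theta I+4f(3)/\theta$. Thus
$gI\le5f(3)/\theta=5\theta^{-4}A(3)$. If $A(3)>0$, then~\eqref{eq:gap} gives
$I\le10\,\theta^{-5}$. If $A(3)=0$, then $I=0$.

\emph{Step 4: conclusion.}
Integrating~\eqref{eq:mono} over $x\in[3,s]$ gives
$(s-3)f(s)\le40\,\theta^{-6}$. For $s\ge6$ this implies
$f(s)\le80\,\theta^{-6}/s\le\theta^{-13}/s$, which is~\eqref{eq:tail}. For $s<6$,
\eqref{eq:tail} follows from $A(s)\le1$.

For identically distributed $Z_1,\dots,Z_n$ and any $s$, we have the standard
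bound~\cite{LR}
\begin{equation}\label{eq:LR}
  \E{\max_iZ_i}\le s+n\,\E{(Z_1-s)^+}.
\end{equation}
Take $s=L_n/r+14\ge\ell/(2r)$. Then $nA(s)\le\ell\theta/s\le2re^{-r}\le1$, which
proves~\eqref{eq:maxbound}. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}

(a) The event $\{T\ge t_j+\eta\}$ does not depend on $X_j$, because $X_j\ge\eta$.
If $T<1$, then $X_j=\eta$ and $T=t_j+\eta$ for some $j$. Hence
$\Prob{T<1}\le p\sum_j\Prob{T\ge t_j+\eta}$. On the other hand
$\E{C}\ge\eta\sum_j\Prob{T\ge t_j+\eta}$.

(b) We may assume that the schedule has at least two entries. Let
$R(x)=\E{(X-x)^+}$ and $Y=\min_{j\ge2}(t_j+X_j)$. Then $T=\min\{X_1,Y\}$, so
$\E{X}-\E{T}=\E{R(Y)}$. If $Y<t_2+1$, then $X_j=\eta$ and $Y=t_j+\eta$ for some
$j\ge2$. By the same independence as in (a),
\begin{equation}\label{eq:split}
  \E{R(Y)}\le\sum_{j\ge2}p\,\Prob{Y\ge t_j+\eta}R(t_j+\eta)
  +\Prob{Y\ge t_2+1}R(t_2+1).
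\end{equation}
We charge each term to machine time. For $j\ge2$ let
\[
  D_j=\E{(T-t_j)^+}\ge\tfrac12(1-t_j)^+,\qquad
  D'_j=\E{\min\{(T-t_j)^+,\eta\}}\ge\eta\,\Prob{Y\ge t_j+\eta}S(t_j+\eta).
\]
The first inequality uses $\Prob{T<1}\le1/2$. The hypothesis on $\mu$ implies
$R(x)\le(1-x)^++\mu S(x)$ for all $x\ge0$. So the $j$th term of the sum
in~\eqref{eq:split} is at most $2pD_j+(\mu/K)D'_j$.

For the last term, let $B=\int_{t_2+\eta}^{t_2+1}S$ and
$B'=\int_{t_2+1}^{t_2+1+\eta}S$. Since $S$ is nonincreasing,
$B'\le\eta B/(1-\eta)$. The hypothesis on $\theta$ gives
\[
  R(t_2+1)\le B'+\frac{\theta}{1-\theta}(B+B')
  \le\frac{\eta+\theta/(1-\theta)}{1-\eta}\,B .
\]
Moreover $\Prob{Y\ge t_2+1}B\le\int_{t_2+\eta}^\infty G=D_2-D'_2$. Since
$\sum_{j\ge2}D_j=D$ and $\sum_{j\ge2}D'_j+(D_2-D'_2)\le D$, the right side
of~\eqref{eq:split} is at most $\gamma D$. The last assertion follows from
$J_1(\bt)=(w+1)\E{T}+D$. \qed

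\section{Proofs for multi-task scheduling}\label{sec:pf-multi}

\subsection{Lower bounds on the cost of a joint policy}

\begin{lemma}\label{lem:joint}
\begin{enumerate}[(a)]
\item $V_n\ge V$. This also holds if both sides allow at most $m$ copies per task.
\item There are a schedule $\sigma$ and a time $x\ge0$ such that
$G_\sigma(x)\le1/n$ and $wx+c(\sigma)\le2V_n$. Here $G_\sigma$ is the function $G$
of $\sigma$, and $c(\sigma)$ is its expected machine time on one task.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $J$ is an expectation, it suffices to consider deterministic policies. We
generate the run by a form of the hazard construction~\cite{SS}. Take independent
$U_1,\dots,U_n$, uniform on $(0,1)$. Declare task $i$ finished at the first time
$s$ at which $G_i(s)=\prod_jS(s-t_{i,j})$ is smaller than $U_i$, the product being
over the copies launched so far. A vector $(s_1,\dots,s_n)$ of completion times
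determines all launches, and its probability is $\prod_i(G_i(s_i-)-G_i(s_i))$ both
here and in the original model. So the two runs have the same law.

Run the policy with the same $U_{i'}$ for $i'\ne i$, but with task $i$ never
finishing. Let $\sigma_i$ be the resulting list of starting times for task $i$,
shifted to begin at $0$. It is independent of $U_i$, and the true run agrees with
this one until task $i$ finishes. Hence
\[
  T_i\ge\min\{s:G_{\sigma_i}(s)<U_i\},\qquad
  \E{C}=\frac1n\sum_i\E{c(\sigma_i)} .
\]
As $T\ge\frac1n\sum_iT_i$, we get $J\ge\frac1n\sum_i\E{J_1(\sigma_i)}\ge V$. If the
policy uses at most $m$ copies per task, so does each $\sigma_i$. This proves (a).

Let $\Phi$ be the infimum of $wx+c(\sigma)$ over pairs with $x\ge0$ and
$G_\sigma(x)\le1/n$. If $U_i\le1/n$, then $G_{\sigma_i}(T)\le1/n$. Therefore
\[
  wT+\sum_i\mathbf 1\{U_i\le1/n\}\,c(\sigma_i)\ \ge\
  \Phi\cdot\mathbf 1\Bigl\{\min_iU_i\le1/n\Bigr\}.
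\]
By independence the left side has mean $J$. The right side has mean at least
$(1-1/e)\Phi$. So $\Phi\le V_n/(1-1/e)<2V_n$, which proves (b).
\end{proof}

\subsection{A family of distributions}

We need a counterpart to~\eqref{eq:LR}. Let $0<\theta\le1/2$, $\delta>0$ and
$x_0=\ln(n'\delta)/\ln(1/\theta)$. Suppose that $Z_1,\dots,Z_{n'}$ are independent
and nonnegative, with $\Prob{Z_i>x}\ge\delta\theta^x$ on $[0,x_0]$. On that
interval $\Prob{\max_iZ_i\le x}\le\exp(-\theta^{x-x_0})\le2^{x-x_0}$. Integrating,
\begin{equation}\label{eq:maxlow}
  \E{\max_iZ_i}\ge\frac{\ln(n'\delta)}{\ln(1/\theta)}-2 .
\end{equation}

Let $n\ge5$. Given $K\ge1$, an integer $b\ge1$, and numbers $0<\theta\le2^{-b}$ and
$0<\delta\le\theta/2$, put $\eta=\ell^{-2}$ and $p=\eta/K$. Define $X$ by
\begin{equation}\label{eq:family}
  S(x)=\begin{cases}
    1, & x<\eta,\\
    1-p, & \eta\le x<1,\\
    \delta\,\theta^{\lfloor b(x-1)\rfloor/b}, & 1\le x<n,\\
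    0, & x\ge n .
  \end{cases}
\end{equation}

\begin{lemma}\label{lem:family}
The distribution~\eqref{eq:family} has the following properties.
\begin{enumerate}[(a)]
\item It satisfies the hypotheses of Lemma~\ref{lem:cert} with $\mu=2/b$, and
  $\E{X}\le1+2\delta$.
\item The bound~\eqref{eq:maxlow} holds for $n'\le n$ independent copies of $X$.
\item Some schedule has $\E{T}\le2\eta$ and $\E{C}\le6K$.
\item $V_n\le(w+1)(1+4/\ell)+9K\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le x<1$ we have $S(x+1)\le\delta\le\theta(1-p)\le\theta S(x)$. For $x\ge1$
we have $S(x+1/b)\le\theta^{1/b}S(x)\le S(x)/2$. These facts give (a). Part (b)
holds because $S(x)\ge\delta\theta^x$ on $[0,n)$ and $x_0<n$.

Let $M=\lceil1/p\rceil$, so that $\eta M\le2K$ and $(1-p)^M\le1/e$. For (c), launch
$M$ copies at each time $j\eta$, $j\ge0$. Then $G(j\eta)\le e^{-j}$, so
$\E{T}\le\eta\sum_je^{-j}\le2\eta$ and $\E{C}\le\eta M\sum_j(j+1)e^{-j}\le6K$.

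For (d), give every task one copy at time $0$ and $M$ copies at each time
$1+j\eta$, $j\ge0$. Then $G(1+j\eta)\le\delta e^{-j}$, and so
\[
  \E{C}\le1+\delta\eta M\sum_j(j+2)e^{-j}\le1+9K\delta,\qquad
  \E{T}\le1+\eta\sum_j\min\{1,ne^{-j}\}\le1+\eta(\ell+3).
\]
Finally, $\eta(\ell+3)\le4/\ell$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

\emph{Upper bound.}
A $w$-optimal schedule has $V=(w+k)\tau$ and $w\tau/V=u/(1+u)$. By
Lemma~\ref{lem:joint}(a) and~\eqref{eq:maxbound},
\[
  \frac{J_n(\bt)}{V_n}\le
  \frac{w\tau\bigl(L_n/\ln(2+u)+15\bigr)+k\tau}{(w+k)\tau}
  \le\varphi(u)L_n+15\le\kappa(\lambda)L_n+15 .
\]

\emph{Lower bound.}
Let $n$ be large. Use~\eqref{eq:family} with
\begin{equation}\label{eq:params}
  b=1,\qquad K=8(w+1),\qquad \theta=\frac1{w+2+1/\ell},
\end{equation}
and for the moment with any $\delta\le\theta/2$. We have $(w+1)\mu/K=1/4$ and
$\theta/(1-\theta)=1/(w+1+1/\ell)$, while $p\le\eta=\ell^{-2}$. Hence
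\[
  (w+1)\gamma=1-\frac1{(w+1)\ell+1}+O(\ell^{-2})\le1-\frac1{2(w+1)\ell}.
\]
Also $V\le(w+1)\E{X}\le2(w+1)$. A schedule with $J_1(\bt)\le2V$ therefore has
$\E{C}\le K/2$, and so $\Prob{T<1}\le1/2$ by Lemma~\ref{lem:cert}(a). By
Lemma~\ref{lem:cert}(b),
\begin{equation}\label{eq:stable}
  \E{X_1-T}\ \le\ D\ \le\ 2(w+1)\,\ell\,\bigl(J_1(\bt)-J_1([0])\bigr)
  \qquad\text{whenever }J_1(\bt)\le2V .
\end{equation}
In particular $[0]$ is $w$-optimal, and every $w$-optimal schedule has $T=X_1$
almost surely.

Now take $\delta=1/\ell$. Parts (b) and (d) of Lemma~\ref{lem:family} give
\begin{equation}\label{eq:two}
  \E{\max_iX_{i,1}}\ge\frac{L_n}{\ln(w+2+1/\ell)}-2=\frac{L_n}{\ln(w+2)}-O(1),
  \qquad V_n\le(w+1)\bigl(1+O(1/\ell)\bigr).
\end{equation}
Multiplying the first bound by $w$ and dividing by the second shows that
$\rho_n(\lambda)\ge\varphi(w)L_n-O(1)$. The remaining assertions follow because
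$\kappa(\lambda)=\varphi(w)$ for $\lambda\le\lambda^*$, and
$\kappa(\lambda)\le\kappa^*=\kappa(\lambda^*)$ for all $\lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:cap}}

In this proof $V$ and $V_n$ refer to at most $m$ copies per task.

\emph{Lower bound.}
Use~\eqref{eq:params} with $\delta=n^{-2/3}$. The schedule $[0]$ obeys the limit
and is optimal without it. So~\eqref{eq:stable} shows that every optimal schedule
under the limit has $T=X_1$. By Lemma~\ref{lem:family}(b), its cost on $n$ tasks is
$\Omega(\ell)$. The schedule $[0,0]$ has $\E{C}\le2\E{X}\le4$, and
by~\eqref{eq:LR} it has $\E{\max_iT_i}\le1+n\int_1^\infty S^2\le1+2n\delta^2$.
Thus $V_n=O(1)$.

\emph{Upper bound.}
There may be no spare machines for Lemma~\ref{lem:super}, so we move a launch
instead. Let $\bt$ be optimal under the limit, padded with unused entries to have
exactly $m$ entries. Put $x=8\tau$ and $F=1-S$. Since
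$S(x)^{N(x)}\le G(x)\le1/8\le e^{-2}$, and $1-e^{-y}\ge y/(1+y)$ for $y\ge0$,
\[
  \bigl(N(x)+1\bigr)F(x)\ge\frac{2(N(x)+1)}{N(x)+2}\ge\frac43 .
\]
Suppose $x\le s<t_m$, and move the last launch from $t_m$ to $s$. The integrand
in~\eqref{eq:J} is unchanged before $s$ and does not increase after $t_m$. By
optimality,
\[
  \int_s^{t_m}G(y)\Bigl[1-\bigl(w+N(y)+1\bigr)F(y-s)\Bigr]dy\ge0 .
\]
With $B(s)=\E{(\min\{T,t_m\}-s)^+}$, this gives $B(s+x)\le\frac34B(s)$. The same
inequality is trivial for $s\ge t_m$. As $B(x)\le\tau$, the bound~\eqref{eq:LR}
yields $\E{\max_i\min\{T_i,t_m\}}=O(\tau\ell)$.

Let $Z_i=\min_{j\le m}X_{i,j}$. Then $T_i\le\min\{T_i,t_m\}+Z_i$. No policy that
obeys the limit finishes task $i$ before $Z_i$, so $w\,\E{\max_iZ_i}\le V_n$.
Hence $J_n(\bt)\le O(\ell)V+V_n$, and Lemma~\ref{lem:joint}(a) completes the
proof. \qed

\subsection{Proof of Theorem~\ref{thm:tuned}}

\emph{Upper bound.}
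Let $\bt$ be $w$-optimal, with parameters $\tau$ and $k$. Put
$Q=\ell/(\ln\ell)^2$, with $n$ large, and let $\tilde\bt$ be optimal for the
weight $\tilde w=Q(w+k)$. Under that weight its cost is at most
$(\tilde w+k)\tau$. So its expected completion time is at most $2\tau$, and its
expected machine time is at most $(Q+1)V$. Apply Lemma~\ref{lem:super} to
$\tilde\bt$ with the test schedule $\bt$. It gives
$\tilde A(s+\tau)\le\tilde A(s)/Q$. By~\eqref{eq:LR}, $n$ tasks following
$\tilde\bt$ finish in expected time at most $\tau(\ell/\ln Q+3)$. Since $k\ge1$, we
have $w\tau\le\lambda V$. Therefore
\[
  \frac{J_n(\tilde\bt)}{V_n}\le\lambda\Bigl(\frac{\ell}{\ln Q}+3\Bigr)+Q+1
  =(\lambda+o(1))\frac{\ell}{\ln\ell}.
\]

\emph{Lower bound.}
Use~\eqref{eq:family} with $K=\ell$, $b=40$, $\theta=1/(20\ell)$ and
$\delta=\ell^{-2}$. These values are admissible for large $n$. They give
$\gamma=(1+o(1))/(20\ell)$, and $V_n\le w+1+o(1)$ by Lemma~\ref{lem:family}(d).

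We claim that for every $\tilde w>0$, every $\tilde w$-optimal schedule has
$\E{C}\ge\ell/2$ or has $T=X_1$ almost surely. If $\Prob{T<1}>1/2$, the first
alternative holds by Lemma~\ref{lem:cert}(a). Otherwise $\E{T}\ge1/2$. Comparison
with the schedule of Lemma~\ref{lem:family}(c) then gives
$\tilde w/2\le2\eta\tilde w+6\ell$, so $\tilde w\le13\ell$ for large $n$. Thus
$(\tilde w+1)\gamma<1$, and Lemma~\ref{lem:cert}(b) forces $D=0$. This is the
second alternative.

Consider a retuned policy. If at least half of the tasks satisfy the first
alternative, its cost is at least $\ell/4$. Otherwise at least half satisfy the
second, and by Lemma~\ref{lem:family}(b) its cost is at least
\[
  w\left(\frac{\ln(n\delta/2)}{\ln(20\ell)}-2\right)=(w-o(1))\frac{\ell}{\ln\ell}.
\]
Dividing by $w+1+o(1)$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:slack}}

(a) We add to an optimal schedule a sequence of backups with doubling budgets, in
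the spirit of~\cite{LSZ}. Let $\bt^*$ be $w$-optimal, with $G$, $A$, $\tau$ and $u$
as before. By~\eqref{eq:tail},
$G(s\tau)\le A((s-1)\tau)/\tau\le(2+u)^{14-s}$ for $s\ge2$. So the times
\[
  s_j=\tau\left(\frac{\ln(1/\eps)}{\ln(2+u)}+14+2j\right),\qquad j\ge1,
\]
satisfy $G(s_j)\le\eps4^{-j}$. Let $d_j=2^jV/w$. By Lemma~\ref{lem:exist} we can
choose $\sigma_j$ to minimize $G_\sigma(d_j)$ among the schedules with
$c(\sigma)\le2^jV$. Let $\bt$ consist of $\bt^*$ together with every $\sigma_j$
delayed by $s_j$. Only finitely many backups start before $\alpha_{\max}$, and
$\bt$ does not depend on $n$.

The backups do not increase the completion time or the running time of the copies
of $\bt^*$. The copies of $\sigma_j$ run only if no copy of $\bt^*$ has finished by
$s_j$, and then for no longer than they would run alone. Hence
\[
  J_1(\bt)\le V+\sum_{j\ge1}G(s_j)\,2^jV\le(1+\eps)V .
\]

Given $n$, let $j\ge1$ be least with $2^jV\ge2V_n$. Then $2^jV\le4V_n$, because
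$V\le V_n$. The pair $(\sigma,x)$ of Lemma~\ref{lem:joint}(b) has $x\le d_j$ and
$c(\sigma)\le2^jV$, so $G_{\sigma_j}(d_j)\le1/n$. A task following $\bt$ is thus
unfinished at a time $y\ge s_j+d_j$ with probability at most $G(y)/n$.
By~\eqref{eq:LR}, $\E{\max_iT_i}\le s_j+d_j+\tau$. Using $w\tau=Vu/(1+u)$,
$2j\le2^j$ and $\E{C}\le2V$, we obtain
\[
  J_n(\bt)\le\varphi(u)\ln(1/\eps)\,V+15V+2\cdot2^jV+2V
  \le\bigl(\kappa(\lambda)\ln(1/\eps)+25\bigr)V_n .
\]

(b) Let $n=\lfloor1/(\eps\ln(1/\eps))\rfloor$, and use~\eqref{eq:params} with
$\delta=1/\ell$. If $J_1(\bt)\le(1+\eps)V$, then~\eqref{eq:stable} gives
$\E{X_1-T}=O(\eps\ell)=O(1/n)$. Since $T_i\le X_{i,1}$ for every task,
\[
  \E{\max_iT_i}\ge\E{\max_iX_{i,1}}-\sum_i\E{X_{i,1}-T_i}
  \ge\E{\max_iX_{i,1}}-O(1).
\]
By~\eqref{eq:two}, $J_n(\bt)/V_n\ge\varphi(w)L_n-O(1)$. Finally,
$L_n\ge\ln(1/\eps)-2\ln\ln(1/\eps)-O(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:bimodal}}

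Rescale time so that a copy is either \emph{fast}, taking time $1$, or
\emph{slow}, taking time $\alpha>1$. Let $q$ be the probability of being slow, and
put $a=\ln(1/q)$ and $h=\ln\ell$. Every schedule has $G(x)=q^{N(x-1)}$ for
$x<\alpha$ and $G(x)=0$ afterwards. Note that $\lambda/(1+\lambda)=w/(2w+1)$.
Throughout, $n$ is large.

\emph{Lower bound.}
Take $\alpha=\lceil\ell\rceil$ and $q=1/(w+\alpha+2)$, so that $a=(1+o(1))h$. We
claim that the entries of a $w$-optimal schedule satisfy $t_j\ge j-1$ for
$j\le\alpha$. If not, let $j+1\le\alpha$ be the first index where this fails. Then
$j-1\le t_j\le t_{j+1}<j$, so $d=t_j+1-t_{j+1}>0$ and $t_j+1<\alpha$. Delay every
copy after the $j$th by $d$. This has three effects.
\begin{itemize}
\item $T$ grows by at most $d$, so no delayed copy runs for longer than before.
\item $T$ changes only if the first $j$ copies are all slow, which has probability
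  $q^j$.
\item If copy $j$ is the first fast copy, the running time of copy $j+1$ falls from
  $d$ to $0$.
\end{itemize}
The cost therefore changes by at most $d\,q^{j-1}\bigl((w+j)q-(1-q)\bigr)<0$, a
contradiction.

The claim gives $G(x)\ge q^x$ on $[0,\alpha)$. By~\eqref{eq:maxlow},
$J_n(\bt)\ge w(\ell/a-2)=(w-o(1))\ell/h$.

For comparison, give every task one copy at time $0$ and $M=\lceil2\ell/a\rceil$
copies at time $1$. Then $G(2)\le n^{-2}$. So $\E{T}\le2+\alpha/n$ and
$\E{C}\le1+(M+1)(q+\alpha n^{-2})=1+o(1)$. Hence $V_n\le2w+1+o(1)$.

\emph{Upper bound.}
Let $q$ and $\alpha$ be arbitrary, let $\bt$ be $w$-optimal, and put $d=V/w$.
Lemma~\ref{lem:super} with $\bt'=\bt$ gives
$A(s)\le\tau G(s)+A(s+\tau)\le\tau G(s)+\frac{k}{w+k}A(s)$, that is,
$A(s)\le d\,G(s)$. Since $A(s)\ge2d\,G(s+2d)$, we get $G(s+2d)\le G(s)/2$. The
nonzero values of $G$ are powers of $q$, so in fact
\[
  G(s+2d)\le\min\{q,1/2\}\,G(s).
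\]
Let $s_0=2d\lceil\ell/h^2\rceil$. If $a\ge h^2$ or $\alpha\le s_0$, then
$G(s_0)\le1/n$. In that case~\eqref{eq:LR} gives $\E{\max_iT_i}\le s_0+d$, and the
ratio $J_n(\bt)/V_n$ is $O(\ell/h^2)$. So assume that $a<h^2$ and $\alpha>s_0$.
Since $d\ge1$, this implies $\alpha\ge2$.

From $q^{N(s_0)}\le G(s_0)\le2^{-\ell/h^2}$ we get $N(s_0)\ge\ell/(2ah^2)$. As a
test schedule, launch $M=\lceil h/a\rceil\le2h^2/a$ copies at each nonnegative
integer time. It has $G'(j)\le\ell^{-j}$, so $\tau'=1+o(1)$ and $k'\le2M$. By
Lemma~\ref{lem:super},
\[
  A(s+\tau')\le\frac{8h^4}{\ell}\,A(s)\qquad(s\ge s_0).
\]
Now~\eqref{eq:LR} gives $\E{\max_iT_i}\le s_0+(1+o(1))\ell/h+\tau$, and therefore
\begin{equation}\label{eq:bim}
  J_n(\bt)\le(w+o(1))\,\ell/h+O(\ell/h^2)\,V .
\end{equation}

It remains to show that $V_n\ge2w+1-o(1)$. Consider a deterministic policy. It has
$\E{C}\ge1$, and we may assume $\E{C}\le2w+1$. No task finishes before time $1$. So
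the launches made by time $1-1/h$ are fixed in advance, and each of these copies
runs for at least $1/h$. At least $n/2$ tasks therefore receive at most
$2(2w+1)h$ such copies. Independently for each of these tasks, all such copies are
slow with probability at least $\exp(-2(2w+1)h^3)=n^{-o(1)}$. A task for which this
happens has $T_i\ge2-1/h$. Thus $\E{T}\ge2-o(1)$, as required. Dividing
\eqref{eq:bim} by $V_n\ge\max\{V,\,2w+1-o(1)\}$ completes the proof. \qed

\section{Concluding remarks}\label{sec:end}

An exactly optimal single-task schedule is always within a logarithmic factor of
the best policy for $n$ tasks, and it can be that far away. Changing the weight
recovers little of this loss in the worst case. With unlimited machines, a small
budget for backups that are rarely launched brings the loss down to a constant
that does not depend on $n$.

Three constants remain undetermined. For a fixed $\lambda>\lambda^*$, we know only
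that the coefficient of $\ln n$ in Theorem~\ref{thm:main}, and that of
$\ln(1/\eps)$ in Theorem~\ref{thm:slack}, lie between $\varphi(w)$ and $\kappa^*$.
Under a limit of $m$ machines per task we have the order of growth but not the
coefficient. Our examples also depend on $n$, and it would be useful to know how
closely measured execution time distributions approach them.

\end{document}
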